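# On the Excluded Minors of the Exact Subgraph Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact subgraph hierarchy (ESH) strengthens the basic semidefinite relaxations of the stable set problem and of Max-Cut. Its level $k$ imposes all valid linear inequalities on all principal submatrices of order $k$, without enlarging the matrix variable. The rank of a graph is the first level that gives the optimal value for all weights.

We determine when the rank is bounded. For Max-Cut, a class of graphs has bounded rank if and only if it excludes a bicycle wheel and the square of an odd cycle as minors. Both families begin with $K_5$, so this extends the theorem of Barahona and Mahjoub from triangle inequalities to inequalities on any bounded number of vertices. It follows that the support of every large facet of the cut polytope has a large minor from one of these two families.

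For the stable set problem, a class closed under subdividing edges has bounded rank if and only if it excludes a wheel as a minor. In particular, no fixed level is exact on planar graphs of treewidth three.

## 1 Introduction

The stable set problem asks for a heaviest set of pairwise non-adjacent vertices of a graph, and Max-Cut asks for a heaviest cut. Exact algorithms for these NP-hard problems depend on strong upper bounds. Semidefinite programs (SDPs) supply such bounds, starting with the theta function of Lovász [15]. Lift-and-project hierarchies tighten them further, but they introduce variables for larger and larger sets of vertices.

Adams, Anjos, Rendl and Wiegele [1] proposed a hierarchy that keeps the matrix variable of the basic SDP. On level $k$, every submatrix belonging to $k$ vertices must be a convex combination of integral solutions. Gaar and Rendl [12] developed this exact subgraph hierarchy (ESH) into a computational tool. Gaar [10] compared its versions for the stable set problem and observed that low levels close the gap on some graphs and have no effect on others. Gaar and Pucher [11] explained the second behavior for Paley graphs.

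This raises the question of which graphs are solved exactly on a fixed level. We call the first level that is exact for all weights the *rank* of the graph.

For level three there are classical results. Barahona and Mahjoub [3] proved that the cycle inequalities and the trivial bounds describe the cut polytope precisely for graphs without a $K_5$ minor. Seymour [19] had obtained the version for the cut cone. These inequalities describe the projection of the relaxation by triangle inequalities [2]. The graphs without a $K_4$ minor play a similar role for the boolean quadric polytope [17] and the stable set polytope [5]. Beyond this, the cut polytopes of graphs without a $K_{3,3}$ minor are known [7], and excluded minors have been studied for low levels of the theta body hierarchy [13]. To our knowledge, no characterization of bounded rank was available for the ESH.

In this paper we give one. The *wheel* $W_t$ is a cycle of length $t$, the rim, together with a hub adjacent to the whole rim. The *bicycle wheel* $B_t$ has two such hubs, which are also adjacent to each other. For odd $t\ge5$, the *squared cycle* $Q_t$ has vertex set $\mathbb Z_t$ and edges $\{i,i+1\}$ and $\{i,i+2\}$. Note that $W_3=K_4$ and $B_3=Q_5=K_5$.

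We prove that a class of graphs has bounded rank for Max-Cut if and only if, for some odd $t$, none of its members has $B_t$ or $Q_t$ as a minor (Theorem 1). Up to deleting edges, such graphs are glued from planar graphs and graphs of bounded treedepth along at most three vertices. For the stable set problem, excluding a wheel bounds the rank. On classes closed under subdividing edges this condition is also necessary (Theorem 2).

The main difficulty in the upper bounds is that the convex combinations for two subgraphs need only agree on pairs of vertices. They can therefore not be glued along larger separators. We overcome this with an iterated application of Helly's theorem. The structural part builds on a theorem of Ding, Oporowski, Thomas and Vertigan [8] on large non-planar graphs, from which we derive a version for graphs with a long path. The lower bound for Max-Cut uses two known families of facets [3, 18], whereas the one for the stable set problem needs a new construction.

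Section 2 defines the rank and provides tools for bounding it from below. Section 3 treats Max-Cut. Section 4 treats the stable set problem and compares the ESH with other hierarchies, and Section 5 lists open questions.

All graphs $G=(V,E)$ are finite and simple. For $I\subseteq V$ we write $G_I$ for the induced subgraph and $X_I$ for the principal submatrix of a matrix $X$. The unit vectors are $e_i$ and the all-ones vector is $\mathbb 1$. A *quadratic* is a polynomial of degree at most two. The graph without vertices has *treedepth* $0$. A graph has treedepth at most $d$ if each component has a vertex whose deletion from that component leaves treedepth at most $d-1$.

## 2 The Exact Subgraph Hierarchy

We first recall the ESH for both problems and define its rank. Then we study minors and give a criterion for a level to be inexact.

### 2.1 Introduction of the Rank

Let $\mathcal S(G)$ be the set of incidence vectors of stable sets of $G$. Put $\mathrm{STAB}(G)=\operatorname{conv}\mathcal S(G)$ and $\mathrm{STAB}^2(G)=\operatorname{conv}\{ss^T:s\in\mathcal S(G)\}$. We only consider levels $k\ge2$.

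**Definition 1.** The set $\mathrm{ESH}_k(G)$ consists of all $x\in\mathbb R^V$ for which there is a symmetric matrix $X$ with
$$\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0,\qquad \operatorname{diag}(X)=x,\qquad X_I\in\mathrm{STAB}^2(G_I)\ \text{ for all }|I|\le k. \tag{1}$$
The rank $\rho_{\rm stab}(G)$ is the smallest $k\ge2$ with $\mathrm{ESH}_k(G)=\mathrm{STAB}(G)$.

The constraints in (1) imply $X_{ij}=0$ for all edges $\{i,j\}$. The bound on the stability number $\alpha(G)$ studied in [10] is $z_k(G)=\max\{\mathbb 1^Tx:x\in\mathrm{ESH}_k(G)\}$.

For Max-Cut let $\mathrm{CUT}(I)=\operatorname{conv}\{ss^T:s\in\{\pm1\}^I\}$.

**Definition 2.** A symmetric matrix $Y$ indexed by $V$ is *$k$-exact* if $Y_I\in\mathrm{CUT}(I)$ for all $|I|\le k$. A *realization* of $Y$ on $G$ is a probability distribution on $\{\pm1\}^V$ with $\mathbb E[s_is_j]=Y_{ij}$ for all $\{i,j\}\in E$.

The rank $\rho_{\rm cut}(G)$ is the smallest $k\ge2$ such that every positive semidefinite $k$-exact matrix has a realization on $G$. The rank $\rho_{\rm lin}(G)$ is defined in the same way without semidefiniteness.

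Thus $\rho_{\rm cut}(G)\le k$ means that level $k$ solves Max-Cut on $G$ for all real edge weights. Clearly $\rho_{\rm cut}(G)\le\rho_{\rm lin}(G)$.

### 2.2 Ranks of Minors

Feasible solutions can be transferred between graphs by copying and complementing variables.

**Observation 1.** *Let $\phi:\mathbb R^{V(H)}\to\mathbb R^{V(G)}$ be a map each of whose coordinates is $0$, $x_u$ or $1-x_u$ for some $u$. If $\phi(\mathcal S(H))\subseteq\mathcal S(G)$, then $\phi(\mathrm{ESH}_k(H))\subseteq\mathrm{ESH}_k(G)$.*

*Proof.* Write $(1,\phi(x))=A(1,x)$ and let $M$ be the matrix in (1). Then $AMA^T\succeq0$. Any $k$ coordinates of $\phi$ depend on a set $J$ of at most $k$ variables. Take the convex combination of stable sets of $H_J$ that represents $X_J$, regard them as stable sets of $H$, and apply $\phi$. This shows that $AMA^T$ satisfies the other constraints in (1). ∎

Part (b) of the next lemma uses the familiar operation of splitting a vertex along a path of length two, see Wolsey [20].

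**Lemma 1.** *Let $H$ be a minor of $G$.*

*(a) We have $\rho_{\rm cut}(H)\le\rho_{\rm cut}(G)$.*

*(b) For every subdivision $H'$ of $H$ there is a subdivision $G'$ of $G$ with $\rho_{\rm stab}(H')\le\rho_{\rm stab}(G')$.*

*Proof.* Fix connected branch sets for the vertices of $H$.

(a) Let $\pi:V(G)\to V(H)$ send each branch set to its vertex and be arbitrary elsewhere. If $Y$ is positive semidefinite and $k$-exact, so is $(Y_{\pi(u),\pi(v)})_{u,v}$. A realization of this matrix on $G$ is almost surely constant on each branch set. Hence it gives a realization of $Y$ on $H$.

(b) We define $G'$ and a map $\phi$ together. The vertices in the branch set of $u$ receive $x_u$. Each edge of a spanning tree of this branch set is subdivided once, and the new vertex receives $1-x_u$. For each edge of $H$, one edge of $G$ representing it is subdivided as in $H'$, and the variables are copied. All other edges are subdivided once, and all remaining vertices receive $0$.

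Let $k=\rho_{\rm stab}(G')$ and $x\in\mathrm{ESH}_k(H')$. By Observation 1, $\phi(x)$ is a convex combination of stable sets of $G'$. Each of them contains exactly one end of every edge of the subdivided spanning trees. It is therefore constant on each branch set and defines a stable set of $H'$. Thus $x\in\mathrm{STAB}(H')$. ∎

### 2.3 A Criterion for Large Rank

Let $\Omega$ be $\mathcal S(G)$ or $\{\pm1\}^V$, depending on the problem. The *roots* of a quadratic are the points of $\Omega$ at which it vanishes.

**Lemma 2.** *Let $q$ be a quadratic that is non-negative on $\Omega$ and has a non-empty set $R$ of roots. Suppose that a functional $D(f)=\sum_{s\in\Omega}d_sf(s)$ with real coefficients satisfies the following.*

*(a) $D(q)<0$.*

*(b) $D(\lambda^2)>0$ for every non-zero affine function $\lambda$ that vanishes on $R$.*

*(c) $D(f)=0$ for every quadratic $f$ in at most $k$ variables that vanishes on $R$.*

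*Then some feasible solution of level $k$ violates the linearization of $q\ge0$.*

*Proof.* Let $F_0(f)=\sum_{s\in R}f(s)$ and $F=F_0+\varepsilon D$ for a small $\varepsilon>0$.

Fix $I$ with $|I|\le k$. By (c), on the space of quadratics in the variables of $I$, the functional $D$ is a linear combination of evaluations at roots. So for small $\varepsilon$ and all such $I$, the restriction of $F$ is a combination of evaluations at roots with positive coefficients.

Now consider affine functions $\lambda$ of unit norm. By (b), $D(\lambda^2)>0$ on an open neighborhood of the zero set of $F_0(\lambda^2)$. Outside this neighborhood $F_0(\lambda^2)$ is bounded away from zero. Hence $F(\lambda^2)>0$ for all $\lambda\ne0$ if $\varepsilon$ is small.

Scale $F$ so that $F(1)=1$. The values $F(s_i)$ and $F(s_is_j)$ form a feasible solution of level $k$, and $F(q)<0$ by (a). ∎

## 3 The Rank for Max-Cut

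We first show that bicycle wheels and squared odd cycles force a large rank. The rest of the section proves that nothing else does.

### 3.1 Two Families of Obstructions

The *support graph* of an inequality $c+\sum_{i<j}q_{ij}Y_{ij}\ge0$ consists of the pairs with $q_{ij}\neq0$ and their ends.

**Lemma 3.** *If the support graph $G$ of a facet of the cut polytope of a complete graph has $n\ge3$ vertices, then $\rho_{\rm cut}(G)=n$.*

*Proof.* Let $q(s)=c+\sum q_{ij}s_is_j$, and let $R\subseteq\{\pm1\}^{V(G)}$ be its set of roots. The facet property implies that every function $c'+\sum_{i<j}c'_{ij}s_is_j$ vanishing on $R$ is a multiple of $q$. Since $R=-R$, a quadratic vanishes on $R$ only if both its even part and its linear part do.

Suppose that a non-zero linear function $\lambda$ vanishes on $R$. After substituting $s_j^2=1$, each $s_j\lambda$ is a non-zero multiple of $q$. So every edge of $G$ contains every vertex $j$, which is impossible. Thus condition (b) of Lemma 2 is vacuous.

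Moreover, a quadratic in at most $n-1$ variables that vanishes on $R$ is a multiple of $q$ on $\{\pm1\}^{V(G)}$. It is then zero there, because $q$ involves all variables. So Lemma 2 applies with $k=n-1$ and $D(f)=-f(s)$ for any $s\notin R$. Level $n$ is exact by definition. ∎

Barahona and Mahjoub [3] proved that, for odd $t$, the inequality stating that a cut has at most $2t$ edges of $B_t$ defines a facet of $\mathrm{CUT}(V(B_t))$. Poljak and Turzík [18] proved that, for $t\equiv1\pmod4$, the inequality stating that a cut has at most $3(t-1)/2$ edges of $Q_t$ defines a facet of $\mathrm{CUT}(V(Q_t))$. Lemma 3 therefore gives
$$\rho_{\rm cut}(B_t)=t+2\quad\text{and}\quad\rho_{\rm cut}(Q_t)=t\qquad\text{for }t\ge5,\ t\equiv1\pmod 4. \tag{2}$$

### 3.2 Graphs of Bounded Treedepth

By (2), bounded treewidth does not bound the rank. We now show that bounded treedepth does.

**Lemma 4.** *If $G$ has treedepth at most $d\ge1$, then $\rho_{\rm lin}(G)\le2^{d^2}$.*

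*Proof.* Fix $Y$. For disjoint $U,Z\subseteq V$ let $\mathcal P(U,Z)$ be the set of marginals on $U$ of the realizations of $Y_{U\cup Z}$ on $G_{U\cup Z}$. This is a convex subset of a simplex of dimension $2^{|U|}-1$, and it shrinks as $Z$ grows. Put
$$g(u,0)=0,\qquad g(u,d)=2^u\bigl(1+g(u+1,d-1)\bigr).$$
We prove the following claim by induction on $d$.

*Let $G_Z$ have treedepth at most $d$, let $|U|=u$, and let $\mathcal C$ be a convex set of distributions on $\{\pm1\}^U$ that is disjoint from $\mathcal P(U,Z)$. Then $\mathcal C$ is disjoint from $\mathcal P(U,Z')$ for some $Z'\subseteq Z$ with $|Z'|\le g(u,d)$.*

For $d=0$ we have $Z=\emptyset$. Let $d\ge1$, and assume first that $G_Z$ is connected. Choose $v\in Z$ whose deletion leaves treedepth at most $d-1$. The distributions on $\{\pm1\}^{U\cup\{v\}}$ with marginal in $\mathcal C$ form a convex set that is disjoint from $\mathcal P(U\cup\{v\},Z\setminus\{v\})$. We apply the induction hypothesis to it and add $v$ to the resulting vertex set. This gives a suitable $Z'$ with at most $1+g(u+1,d-1)$ vertices.

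In general, let $Z_1,\dots,Z_l$ be the vertex sets of the components of $G_Z$. Then
$$\mathcal P(U,Z)=\bigcap_j\mathcal P(U,Z_j),$$
since realizations with the same marginal on $U$ can be combined independently conditional on $s_U$. By Helly's theorem, $\mathcal C$ and at most $2^u$ of the sets $\mathcal P(U,Z_j)$ already have empty intersection.

We go through these indices $j$ one after the other. Each time we apply the connected case, taking as convex set the intersection of $\mathcal C$ with the other current sets. This replaces $Z_j$ by a subset with at most $1+g(u+1,d-1)$ vertices and keeps the intersection empty. The union of these subsets is the required $Z'$, which proves the claim.

Finally take $U=\emptyset$, $Z=V$, and let $\mathcal C$ be the whole one-point simplex. If $Y$ has no realization on $G$, then $Y_{Z'}$ has none on $G_{Z'}$ for some $Z'$ with
$$|Z'|\le g(0,d)=\sum_{j=1}^d2^{\binom j2}\le2^{d^2}.$$
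Hence $Y$ is not $2^{d^2}$-exact. ∎

The bound must be at least exponential in $d$, by (2) and because $B_t$ has treedepth $O(\log t)$.

### 3.3 Long Paths in Non-planar Graphs

A *separation* $(V_1,S,V_2)$ is a partition of $V$ with $V_1,V_2\ne\emptyset$ and no edge between $V_1$ and $V_2$. A graph is *quasi-4-connected* if it is 3-connected and every separation with $|S|=3$ has $|V_1|=1$ or $|V_2|=1$.

**Definition 3.** Let $U\subseteq V$. A set $C\subseteq V\setminus U$ is *full* for $U$ if $G_C$ is connected and every vertex of $U$ has a neighbor in $C$. A *$(d,m)$-frame* is a set $U$ of $d$ vertices together with $m$ disjoint full sets.

Ding, Oporowski, Thomas and Vertigan [8, (1.5)] proved that, for each $m\ge4$, every sufficiently large quasi-4-connected non-planar graph contains a subdivision of one of four graphs:

- the alternating double wheel with $2m$ spokes and adjacent hubs;
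- the Möbius ladder with $m$ rungs;
- $K_{4,m}$;
- $K_{4,m}$ with each of its $m$ vertices of degree four split into two adjacent vertices.

For $m\ge2t$ the first has a $B_t$ minor and the second has a $Q_t$ minor, see [8, (1.6)]. There $Q_t$ appears with its vertices relabeled. The last two give $(4,m)$-frames. We use their result in the following form.

**Lemma 5** ([8])**.** *For every odd $t\ge5$ and every $m$ there is an $N$ such that every quasi-4-connected non-planar graph with at least $N$ vertices has a $B_t$ minor, a $Q_t$ minor or a $(4,m)$-frame.*

The third outcome is not an obstruction for the ESH, since $K_{4,m}$ has bounded treedepth. To remove it, we first turn a frame into many components.

**Lemma 6.** *For every $t\ge5$ there is an $m$ with the following property. If $G$ has a $(4,m)$-frame and no $B_t$ minor, then there is a set $U$ with $4\le|U|\le t+1$ such that at least $t+3$ components of $G-U$ are full for $U$.*

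*Proof.* Put $m_{t+2}=t+2$ and $m_d=(t+3)\,m_{d+1}^{2t+2}$. We show by downward induction on $d\in\{4,\dots,t+2\}$ that a $(d,m_d)$-frame suffices. The case $d=t+2$ cannot occur, since such a frame gives a $K_{t+2}$ minor and thus a $B_t$ minor.

Let $d\le t+1$, and let $U$ and the sets $C_i$ form a $(d,m_d)$-frame. If the $C_i$ meet at least $t+3$ components of $G-U$, we are done. Otherwise some component contains more than $m_{d+1}^{2t+2}$ of them, and we keep only those. Choose a spanning tree $T$ of this component in which every $C_i$ induces a subtree. Mark one vertex $c_i$ in each $C_i$, and let $T'$ be the smallest subtree of $T$ containing all marked vertices.

Suppose that a vertex $v$ has degree greater than $m_{d+1}$ in $T'$. Every component of $T-v$ that meets $T'$ contains some $c_i$, and it contains all of $C_i$ unless $v\in C_i$. Thus at least $m_{d+1}$ components of $T-v$ are full for $U\cup\{v\}$, and the induction hypothesis applies.

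Otherwise, suppress the unmarked vertices of degree two in $T'$. The resulting tree has more than $m_{d+1}^{2t+2}$ vertices and maximum degree at most $m_{d+1}$, so it has a path with $2t+2$ vertices. Let $P$ be the corresponding path of $T$, and let $\pi$ map each vertex of $T$ to the nearest vertex of $P$ in $T$. Each of the $2t+2$ vertices is marked or has a branch of $T'$ leaving $P$. Hence there are $2t+2$ indices $i$ with distinct $\pi(c_i)$.

If $C_i$ meets $P$, then $\pi(C_i)$ is the subpath $C_i\cap P$. If not, then $\pi(C_i)=\{\pi(c_i)\}$. One of these cases occurs at least $t+1$ times, so $t+1$ of the subpaths $\pi(C_i)$ are pairwise disjoint. Cut $P$ into $t+1$ consecutive pieces containing one of them each, and let $T_0,\dots,T_t$ be the preimages of the pieces under $\pi$. These sets are disjoint and full for $U$, and consecutive ones are adjacent.

Choose distinct $u_1,u_2,u_3\in U$. The hubs $T_0\cup\{u_1\}$ and $\{u_2\}$ and the rim $T_1\cup\{u_3\},T_2,\dots,T_t$ form a $B_t$ minor, a contradiction. ∎

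This yields the version of Lemma 5 that we need.

**Lemma 7.** *For every odd $t\ge5$ there is an $N$ such that every quasi-4-connected non-planar graph containing a path on $N$ vertices has a $B_t$ minor or a $Q_t$ minor.*

*Proof.* Take $m$ from Lemma 6 and then $N$ from Lemma 5. Let $G$ be a counterexample with the fewest vertices. It has a $(4,m)$-frame, and hence a set $U$ as in Lemma 6.

The path meets at most $|U|+1\le t+2$ components of $G-U$, so it avoids a full component $C$. The graph $G-C$ still contains the path and has neither of the two minors. It retains at least seven full components, so it has a $K_{3,3}$ minor and is non-planar.

Let $(V_1,S,V_2)$ be a separation of $G-C$ with $|S|\le3$. Some remaining full component avoids $S$. Together with $U\setminus S$ it induces a connected subgraph, which we may assume lies in $V_2$. Then $(V_1,S,V_2\cup C)$ is a separation of $G$ with $|V_2\cup C|\ge2$. This forces $|S|=3$ and $|V_1|=1$. Thus $G-C$ is quasi-4-connected and is a smaller counterexample. ∎

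### 3.4 Characterization of Bounded Rank

By *gluing* two graphs we mean identifying a clique on at most three vertices in one with a clique of the same size in the other. The clique may be empty.

**Theorem 1.** *For every class $\mathcal G$ of graphs the following are equivalent.*

*(a) $\rho_{\rm cut}$ is bounded on $\mathcal G$.*

*(b) There is an odd $t\ge5$ such that no graph in $\mathcal G$ has $B_t$ or $Q_t$ as a minor.*

*(c) There is a $d$ such that every graph in $\mathcal G$ is a spanning subgraph of a graph obtained by repeated gluing from planar graphs and graphs of treedepth at most $d$.*

*(d) $\rho_{\rm lin}$ is bounded on $\mathcal G$.*

*Proof.* Lemma 1(a) and (2) show that (a) implies (b). It is clear that (d) implies (a).

Assume (b), and take $N$ from Lemma 7. We show by induction on $|V|$ that every graph $G$ without a $B_t$ or $Q_t$ minor has the form in (c) with $d=N$. The reduction to quasi-4-connected graphs is standard, compare Grohe [14].

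Planar graphs need no argument. If $G$ is non-planar and quasi-4-connected, then it has no path on $N$ vertices. A depth-first search tree then shows that its treedepth is less than $N$.

In the remaining cases $G$ has a separation $(V_1,S,V_2)$ of one of two kinds. Either $|S|\le2$ and $|S|$ is minimum, or $G$ is 3-connected, $|S|=3$ and $|V_1|,|V_2|\ge2$. Let $G_i$ be $G_{V_i\cup S}$ with $S$ completed to a clique. By induction and symmetry it suffices to show that $G_1$ is a minor of $G$.

For the first kind, every component of $G-S$ is full for $S$. If $|S|=2$, we contract a path through $V_2$ that joins the two vertices of $S$ to a single edge. If $|S|\le1$, then $G_1$ is a subgraph of $G$.

For the second kind, $G_{V_2\cup S}$ contains a cycle. Indeed, all vertices of $V_2$ have degree at least three in it, and a forest with two such vertices has at least four leaves. By Menger's theorem there are three disjoint paths from $S$ to this cycle. They use all vertices of $S$ as starting points, so they avoid $V_1$. Contracting the paths and suitable arcs of the cycle gives a triangle on $S$. This proves (c).

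Finally assume (c), and let $k=\max\{3,2^{d^2}\}$. Planar graphs satisfy $\rho_{\rm lin}\le3$ by [2, 3]. Graphs of treedepth at most $d$ satisfy $\rho_{\rm lin}\le k$ by Lemma 4. Deleting edges cannot increase $\rho_{\rm lin}$, so it remains to consider gluing along a clique $S$.

Let $Y$ be $k$-exact, and take realizations on both sides. Multiply each by an independent uniform sign, so that all odd moments vanish. As $S$ is a clique and $|S|\le3$, both marginals on $S$ now assign to $s\in\{\pm1\}^S$ the probability
$$2^{-|S|}\Bigl(1+\sum_{i<j\text{ in }S}Y_{ij}s_is_j\Bigr).$$
Combining the two distributions independently conditional on $s_S$ realizes $Y$ on the glued graph. This proves (d). ∎

Thus semidefiniteness has no influence on whether the rank is bounded. Theorem 1 and Lemma 3 also give a statement that does not mention the ESH.

**Corollary 1.** *For every odd $t\ge5$ there is an $n_0$ with the following property. If the support graph of a facet of the cut polytope of a complete graph has at least $n_0$ vertices, then it has a $B_t$ minor or a $Q_t$ minor.*

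In this sense the facets of Barahona and Mahjoub and of Poljak and Turzík are the unavoidable large facets of the cut polytope.

## 4 The Rank for the Stable Set Problem

For the stable set problem the upper bound will follow from Theorem 1. The lower bound needs its own argument. The usual odd wheel inequality is no obstruction, because it holds after one round of the semidefinite operator of Lovász and Schrijver [16], and hence on level three of the ESH [10]. We show that this changes when the spokes are subdivided.

### 4.1 Wheels with Long Spokes

We use the same symbol for a vertex and its variable.

**Definition 4.** Let $p=2r+1\ge5$. The graph $L_p$ is the subdivision of $W_p$ with hub $h$ and rim $y_1,\dots,y_p$ whose $j$-th spoke is the path
$$h,\ a_{j,1},\ b_{j,1},\ \dots,\ a_{j,p},\ b_{j,p},\ y_j .$$

Define the affine functions
$$\delta_j=p-\sum_{u=1}^p(a_{j,u}+b_{j,u}),\qquad q=r(1-h)-\sum_jy_j+\sum_j\delta_j .$$
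Every stable set satisfies $\delta_j\ge hy_j$, and therefore
$$q\ge(1-h)\Bigl(r-\sum_jy_j\Bigr)\ge0 .$$
So $q\ge0$ is valid for $\mathrm{STAB}(L_p)$. It is a wheel inequality in the sense of Cheng and Cunningham [6]. Its roots are the stable sets with $\delta_j=hy_j$ for all $j$ in which $h=1$ or $y$ is a maximum stable set of the rim.

We need three facts about the maximum stable sets of the rim.

- **(R1)** An affine function that vanishes on all of them is a multiple of $r-\sum_jy_j$. Indeed, for each $j$ two of them differ only by exchanging $y_j$ and $y_{j+1}$.
- **(R2)** Any two rim vertices are avoided by one of them, since the other $2r-1$ vertices induce a bipartite graph.
- **(R3)** For each $j$, the vector $\mathbb 1-e_j$ is the sum of two of them, namely the color classes of the path obtained by deleting $y_j$.

**Lemma 8.** *There is an $x\in\mathrm{ESH}_{p-1}(L_p)$ with $q(x)<0$. In particular, $\rho_{\rm stab}(L_p)\ge p$.*

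*Proof.* Let $s^0$ be the stable set of all vertices $a_{j,u}$, and let $s^i$ be $s^0$ together with $y_i$. We apply Lemma 2 with $k=p-1$ and
$$D(f)=(p-3)f(s^0)-\sum_{i=1}^pf(s^i).$$
From $q(s^0)=r$ and $q(s^i)=r-1$ we obtain
$$D(q)=1-r<0,\qquad D(q^2)=r^2-1>0 .$$
This gives condition (a).

For condition (b) it now suffices to show that every affine $\lambda$ vanishing on the roots is a multiple of $q$. In a root with $h=y_j=0$, the interior of spoke $j$ can be filled with
$$\{a_{j,1},\dots,a_{j,m},\,b_{j,m+1},\dots,b_{j,p}\}\quad\text{for any }0\le m\le p.$$
In a root with $h=y_j=1$, it can be filled with
$$\{b_{j,1},\dots,b_{j,m-1},\,a_{j,m+1},\dots,a_{j,p}\}\quad\text{for any }1\le m\le p.$$
Comparing consecutive values of $m$ shows that all interior vertices of the spoke have the same coefficient in $\lambda$. So $\lambda$ is an affine function of $h$, the $y_j$ and the $\delta_j$.

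Apply (R1) to the roots with $h=0$. After subtracting a multiple of $q$, we get $\lambda=\gamma_0h+\sum_j\gamma_j\delta_j$. The roots with $h=1$ and $y\in\{0,e_1,\dots,e_p\}$ then give $\lambda=0$.

For condition (c), let $f$ be a quadratic in at most $p-1$ variables that vanishes on the roots. On every spoke $j$ choose a vertex $b_{j,m_j}$ that does not occur in $f$. There is also a spoke $j_0$ none of whose vertices, except possibly $h$, occurs in $f$.

Let $h\in\{0,1\}$, let $y$ be a stable set of the rim, and let $\sigma\in\{0,1\}^p$ satisfy $\sigma\le\mathbb 1-y$. Put $v=y+\sigma$ and
$$a_{j,u}=\begin{cases}1-h&u\le m_j\\ v_j&u>m_j,\end{cases}\qquad b_{j,u}=\begin{cases}h&u<m_j\\ h(1-v_j)&u=m_j\\ 1-v_j&u>m_j.\end{cases}$$
This defines a stable set of $L_p$ with $\delta_j=hv_j$. The only non-affine entries belong to the vertices $b_{j,m_j}$. Hence the substitution turns $f$ into a quadratic $\tilde f(h,y,\sigma)$, in which $y_{j_0}$ does not occur. By the description of the roots,
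$$\tilde f(1,y,0)=0\quad\text{for all stable }y, \tag{3}$$
$$\tilde f(0,y,\sigma)=0\quad\text{for all maximum stable }y\text{ and all binary }\sigma\le\mathbb 1-y. \tag{4}$$
For binary $\sigma$ we can write
$$\tilde f(0,y,\sigma)=f_0(y)+\sum_j\sigma_jf_j(y)+\sum_{i<j}c_{ij}\sigma_i\sigma_j$$
with affine functions $f_1,\dots,f_p$.

The difference $f_0(y)-\tilde f(1,y,0)$ is affine in $y$, and by (3) and (4) it vanishes on all maximum stable sets. It does not involve $y_{j_0}$, so it is zero by (R1). Now (3) shows that $f_0$ vanishes on *all* stable sets of the rim.

Next, (4) with $\sigma=e_j$ shows that $f_j$ vanishes on the maximum stable sets avoiding $y_j$. Then (4) with $\sigma=e_i+e_j$ and (R2) give $c_{ij}=0$.

The set $s^0$ has the parameters $(h,y,\sigma)=(0,0,\mathbb 1)$, and $s^i$ has the parameters $(0,e_i,\mathbb 1-e_i)$. Since the $f_j$ are affine, we conclude that
$$D(f)=\sum_j\Bigl((p-3)f_j(0)-\sum_{i\ne j}f_j(e_i)\Bigr)=-2\sum_jf_j\bigl(\tfrac12(\mathbb 1-e_j)\bigr).$$
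By (R3), $\frac12(\mathbb 1-e_j)$ is the midpoint of two maximum stable sets avoiding $y_j$. So every term is zero, and (c) holds. ∎

### 4.2 Characterization of Bounded Rank

Let $G^+$ be $G$ with a new vertex $0$ that is adjacent to all of $V$. The usual covariance map links the two problems.

**Lemma 9.** *Every graph $G$ satisfies $\rho_{\rm stab}(G)\le\rho_{\rm lin}(G^+)$.*

*Proof.* Let $k=\rho_{\rm lin}(G^+)$, and let $(x,X)$ satisfy (1). Put
$$Y_{00}=1,\qquad Y_{0i}=2x_i-1,\qquad Y_{ij}=4X_{ij}-2x_i-2x_j+1 .$$
Applying $s\mapsto(1,2s-\mathbb 1)$ to the convex combinations in (1) shows that $Y$ is $k$-exact. So $Y$ has a realization on $G^+$. The random set $\{i:s_i=s_0\}$ contains $i$ with probability $x_i$. It contains both ends of an edge $\{i,j\}$ with probability $X_{ij}=0$. Hence $x\in\mathrm{STAB}(G)$. ∎

**Theorem 2.** *For every $p\ge3$, the rank $\rho_{\rm stab}$ is bounded on the graphs without a $W_p$ minor. Conversely, if a class $\mathcal G$ is closed under subdividing edges and $\rho_{\rm stab}$ is bounded on $\mathcal G$, then some wheel is a minor of no graph in $\mathcal G$.*

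*Proof.* Let $t=2p-1$. Deleting any vertex of $B_t$ leaves a graph that contains $W_t$. Deleting a vertex of $Q_t$, by symmetry the vertex $0$, leaves a $W_p$ minor. Its rim is $1,3,\dots,t-2,t-1$, and its hub is the path $2,4,\dots,t-3$.

Therefore, if $G$ has no $W_p$ minor, then $G^+$ has neither a $B_t$ nor a $Q_t$ minor. Theorem 1 and Lemma 9 give the first assertion.

Conversely, let $\rho_{\rm stab}\le k$ on $\mathcal G$, and choose an odd $p>\max\{k,4\}$. Suppose that some $G\in\mathcal G$ has a $W_p$ minor. By Lemma 1(b) and Lemma 8, a subdivision of $G$ has rank at least $p$, a contradiction. ∎

The lower bound also holds for the unweighted problem considered in [10].

**Corollary 2.** *For every $k$ there is a graph $G$ with $O(k^2)$ vertices, maximum degree at most $6$ and treewidth at most $11$ such that $z_k(G)>\alpha(G)$.*

*Proof.* Take the smallest odd $p=2r+1>\max\{k,4\}$. Replace the hub of $L_p$ by a path $h_1,g_1,h_2,\dots,g_{r-1},h_r$. Attach spokes $2i-1$ and $2i$ to $h_i$, and attach spoke $p$ to $h_r$. The result is a subdivided Halin graph, so it has treewidth three. We claim that its stable sets satisfy
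$$\sum_{i=1}^r(1-h_i)-\sum_jy_j+\sum_j\delta_j+\sum_{i=1}^{r-1}(2-h_i-2g_i-h_{i+1})\ge0. \tag{5}$$

All terms of the last sum are non-negative. If all $h_i$ are equal, (5) follows from $q\ge0$. Otherwise the last sum is at least $1$, and the rest of the left-hand side is at least
$$\sum_{i=1}^r(1-h_i)(1-y_{2i-1}-y_{2i})-(1-h_r)y_p\ge-1 .$$

By Observation 1 with $h_i=h$ and $g_i=1-h$, the point from Lemma 8 gives a feasible point of level $k$ that violates (5). Write (5) as $w^Tx\le\beta$, so that all $w_v\in\{1,2,3\}$. Replace each vertex $v$ by $w_v$ non-adjacent twins. The new graph $G$ has the stated size, degree and treewidth, and $\alpha(G)\le\beta$. Copying variables with Observation 1 gives $z_k(G)>\beta$. ∎

### 4.3 Comparison to Other Hierarchies

On graphs of bounded treewidth, a fixed level of the Sherali–Adams hierarchy describes $\mathrm{STAB}(G)$, see Bienstock and Ozbay [4]. Lemma 8 shows that the ESH lacks this property already for planar graphs of treewidth three. Moreover, deleting the hub and one rim vertex of $L_p$ leaves a forest. So two rounds of the linear Lovász–Schrijver operator [16] give $\mathrm{STAB}(L_p)$. No fixed level of the ESH implies these two rounds.

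On the other hand, the ESH converges uniformly on such graphs.

**Corollary 3.** *Let $\mathcal G$ be the class of planar graphs or a class of bounded treewidth, and let $\varepsilon\in(0,1)$. There is a $k$ such that, for all $G\in\mathcal G$ and all $w\ge0$,*
$$(1-\varepsilon)\max_{x\in\mathrm{ESH}_k(G)}w^Tx\le\max_{s\in\mathcal S(G)}w^Ts .$$

*Proof.* Dvořák and Sereni [9] proved that there is a $d$ with the following property. For any non-negative vertex weights on $G\in\mathcal G$, one can delete at most an $\varepsilon$ fraction of the weight so that the remaining graph $H$ has treedepth at most $d$.

Let $k=2^{(d+1)^2}$ and $x\in\mathrm{ESH}_k(G)$, and apply this to the weights $w_ix_i$. Since $H^+$ has treedepth at most $d+1$, Lemmas 4 and 9 show that the restriction of $x$ to $H$ lies in $\mathrm{STAB}(H)$. This restriction has weight at least $(1-\varepsilon)w^Tx$. ∎

## 5 Conclusions

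We have characterized the graph classes on which a fixed level of the ESH solves Max-Cut for all weights. The only obstructions are bicycle wheels and squared odd cycles, with or without the semidefinite constraint. For the stable set problem on classes closed under subdivision, wheels are the only obstruction.

Our upper bound depends on the Ramsey-type constant of [8] and is far too large for computations. It would be interesting to know the true growth of the rank in terms of the largest $B_t$ or $Q_t$ minor. For treedepth $d$, the largest possible rank lies between $2^{\Omega(d)}$ and $2^{d^2}$.

It also remains open to characterize bounded $\rho_{\rm stab}$ on minor-closed classes that are not closed under subdivision. Finally, the inequalities of both obstructing families can be separated in polynomial time. One may therefore ask which obstructions remain when they are added to the ESH.
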